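\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Dynamic Consensus of Unstable Linear Agents from Relative Measurements: Sharp Topological Thresholds Beyond the Laplacian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much instability a large network of identical linear agents can tolerate while maintaining dynamic consensus at a bounded cost per agent. Existing thresholds are expressed through the Laplacian spectrum and concern prescribed classes of controllers. Here, a quadratic disagreement and input cost is minimized over all causal protocols that use relative state measurements and move information by one hop per step. The agents are stabilizable, have spectral radius $\rho>1$, and are driven by independent Gaussian disturbances. On every directed graph with a spanning tree, the optimal cost is bounded from below and above by a graph index evaluated on either side of $\rho^2$. The index measures the growth of graph balls when the sensors are exact, and it is an exponentially weighted effective resistance when they are noisy. A sharp threshold in $\rho$ follows for every bounded-degree family of such graphs. The protocol that reaches it uses the model and the graph, and its memory grows with the network. Furthermore, arbitrarily large undirected networks of maximum degree $d\ge3$ with bounded cost exist if and only if $\rho^2<d-1$, and a protocol of fixed order reaches this limit. An undirected vertex-transitive family of bounded degree tolerates some $\rho>1$ if and only if its diameter is logarithmic, even when its spectral gap vanishes. With exact sensors on vertex-transitive graphs, an optimal protocol is found in closed form, and its cost is gradient dominated in the feedback gain without any condition on the spectral spread.
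\end{abstract}

\section{Introduction}
When the agents of a network are open-loop unstable, every disagreement grows while information about it is still traveling through the graph. The topology therefore limits the instability that can be tolerated, and this limit is customarily expressed through the Laplacian eigenvalues. For a shared static gain on an undirected graph, and controllable single-input agents without stable modes, consensus is possible exactly when the product of the moduli of the poles is below $(\lambda_N+\lambda_2)/(\lambda_N-\lambda_2)$ \cite{you}. The condition is relaxed by a shared dynamic filter, but it remains a condition on the eigenratio \cite{gu,qi}.

Recently, the shared gain was learned in \cite{source} by a federated policy gradient method applied to the average linear quadratic regulator (LQR) cost of the disagreement modes. The guarantees given there require a small spectral spread $\lambda_N-\lambda_2$, in line with the small-heterogeneity conditions of other multi-system LQR analyses \cite{fujinami,lee}. The examples in \cite{source} also include hierarchical networks of increasing depth, whose spread is zero. A basic question is left open by this work. Is the spectrum a limitation of the network, or only of the chosen policy class? To answer it, the same cost must be minimized over every protocol that the network can execute.

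The scaling of quadratic consensus costs has been studied under the name of network coherence. Dimension-dependent limits on lattices were established for static feedback in \cite{bamieh} and for a class of linear dynamic controllers in \cite{tegling19}, and a limitation for platoons with local distance measurements is given in \cite{pates}. Static high-order consensus is known to lose stability when the algebraic connectivity vanishes \cite{tegling23}. These results concern integrator-type agents. Optimal controllers under communication delays are available when each agent measures its absolute state \cite{lamperski}, but in that case decoupled agents can simply regulate themselves to zero. To the author's knowledge, no matching bounds have been available for unstable agents, relative measurements, general graphs and unrestricted protocols.

Such bounds are established in this paper for identical stabilizable agents with Gaussian disturbances and positive definite cost weights. The contributions are as follows, where $\rho$ is the spectral radius of the agent dynamics.
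\begin{itemize}
\item[(i)] For $\rho>1$ and every directed graph with a spanning tree, the optimal cost is bounded on both sides by a volume index if the sensors are exact, and by a resistance index if they are noisy (Theorem \ref{thm:main}). This gives the critical value of $\rho$ for every bounded-degree family. The behavior at the critical value itself is not decided in general. The lower bounds allow nonlinear, time-varying protocols with unlimited messages. The upper bounds use an internally stable linear protocol, which depends on the model and the graph and whose memory and messages grow with the network.
\item[(ii)] Arbitrarily large undirected networks of maximum degree $d\ge3$ with bounded cost exist if and only if $\rho^2<d-1$. One state-sized message per link and step is enough to reach this limit (Theorem \ref{thm:degree}). On undirected vertex-transitive graphs of bounded degree, some exponential instability is tolerated exactly when the diameter is logarithmic (Theorem \ref{thm:diam}), whereas a shared static gain needs a uniform spectral gap.
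\item[(iii)] For exact sensors and graphs whose balls of equal radius have equal size, the optimal cost and an optimal protocol are obtained in closed form (Theorem \ref{thm:exact}). The cost of this protocol is gradient dominated in its gain, with no restriction on the spectral spread (Theorem \ref{thm:pg}).
\end{itemize}

Several classical ideas are used. The reduction to linear protocols is the partial nestedness argument of team theory \cite{ho}. The link between relative measurements and effective resistance appears in static estimation \cite{barooah}. Resistances that grow exponentially with distance were used by Lyons to characterize the branching number of an infinite tree \cite{lyons90} and the growth rate of a group \cite{lyons95}, and they govern noisy broadcasting on trees \cite{evans}. The two indices below are finite-network counterparts of the growth rate and the branching number. What is new is that they govern optimal consensus.

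\textit{Notation:} The Euclidean and spectral norms are written as $\|\cdot\|$ and the Frobenius norm as $\|\cdot\|_F$. For $W\succ0$ and a vector or matrix $M$, $\|M\|_W^2=\Tr(M^TWM)$. The $i$-th coordinate vector of $\mathbb{R}^N$ is $\delta_i$, and $\mathbf 1$ is the vector of ones. For scalars $p_j$ and vectors $w_j$, $\langle p,w\rangle=\sum_jp_jw_j$. The symbols $c$ and $C$ denote positive constants that do not depend on the graph and may change from line to line.

\section{Problem Formulation}
Let $\G$ be a directed graph without loops on the nodes $1,\dots,N$, where $N\ge2$. An edge $e=(j,i)$ carries information from its tail $e^-=j$ to its head $e^+=i$. An undirected link is a pair of opposite edges. The in-degree Laplacian is $\mathcal L$, and $\Delta$ is the largest number of edges incident to a node. Let $\dist(j,i)$ be the length of a shortest directed path from $j$ to $i$, possibly infinite, and define
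\[
\Ball_i(r)=\{j:\dist(j,i)\le r\},\qquad \tau_i(e)=\dist(e^+,i).
\]

\begin{assumption}\label{as:1}
The graph has a spanning tree, that is, a root node from which every node can be reached.
\end{assumption}

The agents and their measurements are described by
\begin{align}
x_i(k+1)&=Ax_i(k)+Bu_i(k)+w_i(k+1),\qquad x_i(0)=w_i(0),\label{eq:plant}\\
y_e(k)&=x_{e^+}(k)-x_{e^-}(k)+\sigma v_e(k),
\end{align}
where $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$ and $\sigma\ge0$. All vectors $w_i(k)$ and $v_e(k)$, $k\ge0$, are independent and standard Gaussian. Signals vanish at negative times. Throughout, $\rho$ denotes the spectral radius of $A$.

\begin{assumption}\label{as:2}
The pair $(A,B)$ is stabilizable, and the cost weights satisfy $Q\succ0$ and $R\succ0$.
\end{assumption}

Both assumptions are in force in all statements. The measurement $y_e$ is taken by agent $e^+$ and needs $\tau_i(e)$ steps to reach agent $i$. Accordingly, a protocol is called \emph{admissible} if each $u_i(k)$ is a measurable function of
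\[
\{y_e(l):\ 0\le l\le k-\tau_i(e)\}
\]
and of a common random seed independent of $(w,v)$. This covers every scheme in which neighbors exchange messages once per step, whatever the size of the messages or the memory. The protocol may depend on the graph and the model. With $\bar x=\frac1N\sum_ix_i$, its cost is
\begin{equation}\label{eq:cost}
J=\limsup_{T\to\infty}\frac1{TN}\sum_{k=0}^{T-1}\sum_{i=1}^N\mathbb E\left[\|x_i(k)-\bar x(k)\|_Q^2+\|u_i(k)\|_R^2\right].
\end{equation}
The infimum over admissible protocols is denoted by $J^*(\G)$. A sequence of graphs with $N\to\infty$ is called \emph{scalable} for the given agents if $J^*$ is bounded along it.

The static law $u_i=-K\sum_{e^+=i}y_e$ is admissible. If it achieves consensus on an undirected graph and $\sigma=0$, its cost is $\frac1N\sum_{i\ge2}\Tr P^i$, where
\[
P^i=Q+\lambda_i^2K^TRK+(A-\lambda_iBK)^TP^i(A-\lambda_iBK)
\]
and $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ are the eigenvalues of $\mathcal L$. Up to the factor $(N-1)/N$, this is the undiscounted cost estimated by the federated rollouts of \cite{source}.

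Finally, let $P$ be the stabilizing solution of the single-agent Riccati equation, $H=R+B^TPB$ and $K^*=H^{-1}B^TPA$. Then $A-BK^*$ is Schur stable and
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2=\|x\|_P^2-\|Ax+Bu\|_P^2+\|u+K^*x\|_H^2 .
\end{equation}

\section{Topological Bounds via Ball Volumes and Flows}
\subsection{Two graph indices}
A \emph{flow} is a real function $f$ on the edges, and its boundary is $\partial f=\sum_ef(e)(\delta_{e^+}-\delta_{e^-})$. The entries of the matrix $\partial$ are written as $\partial_{je}$. Flows describe how relative measurements are combined, because $\sum_ef(e)(x_{e^+}-x_{e^-})=\langle\partial f,x\rangle$. By the Cauchy--Schwarz inequality, $\|\partial f\|^2\le2\Delta\|f\|^2$.

Let $\mathcal P_i(r)$ be the set of vectors in $\mathbb R^N$ that are supported on $\Ball_i(r)$ and sum to one. For $s\ge1$, the \emph{volume index} and the \emph{resistance index} are
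\begin{align}
\Vol_\G(s)&=\min_{\pi}\ \frac1N\sum_{i=1}^N\sum_{r\ge0}s^r\min_{p\in\mathcal P_i(r)}\|p-\pi\|^2,\\
\Res_\G(s)&=\min_{\pi}\ \frac1N\sum_{i=1}^N\ \min_{\partial f=\delta_i-\pi}\ \sum_es^{\tau_i(e)}f(e)^2 .
\end{align}
Here $\pi\in\mathbb R^N$ satisfies $\mathbf 1^T\pi=1$, and the flow of agent $i$ must vanish where $\tau_i(e)=\infty$. Both objectives are finite exactly when $\pi$ is supported on the roots, so both indices are values of finite least-squares problems.

The vector $\pi$ represents the weights of the trajectory on which the agents agree. For $\pi=\mathbf 1/N$, the nearest point of $\mathcal P_i(r)$ is uniform on the ball, and
\begin{equation}\label{eq:uniform}
\min_{p\in\mathcal P_i(r)}\|p-\mathbf 1/N\|^2=\frac1{|\Ball_i(r)|}-\frac1N .
\end{equation}
The resistance index is the average effective resistance between an agent and $\pi$, when an edge at delay $r$ has resistance $s^r$. On an undirected graph, $\Res_\G(1)=\frac1{2N}\sum_{i\ge2}\lambda_i^{-1}$ is the familiar first-order coherence measure.

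\subsection{Reduction to linear responses}
The first lemma extracts a time-invariant impulse response from an arbitrary protocol.

\begin{lemma}\label{lem:linear}
Let an admissible protocol have cost $J<\infty$. Then there are matrices $X_{ij}(r)\in\mathbb R^{n_x\times n_x}$ and $U_{ij}(r)\in\mathbb R^{n_u\times n_x}$, $r\ge0$, such that
\begin{gather}
X_{ij}(0)=(\delta_i)_jI,\qquad X_{ij}(r+1)=AX_{ij}(r)+BU_{ij}(r),\label{eq:L1}\\
U_{ij}(r)=0\ \text{ for }j\notin\Ball_i(r+1),\qquad \sum_jU_{ij}(r)=0,\label{eq:L2}\\
\frac1N\sum_{i,j,r}\left(\|X_{ij}(r)-\bar X_j(r)\|_Q^2+\|U_{ij}(r)\|_R^2\right)\le J,\label{eq:L3}
\end{gather}
where $\bar X_j=\frac1N\sum_iX_{ij}$. If $\sigma>0$, there are also matrices $G_{ie}(r)$, equal to zero for $r<\tau_i(e)$, with
\begin{equation}\label{eq:L4}
U_{ij}(r)=\sum_{l=0}^r\sum_e\partial_{je}G_{ie}(l)A^{r-l},\qquad \frac{\sigma^2}N\sum_{i,e,r}\|G_{ie}(r)\|_R^2\le J .
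\end{equation}
\end{lemma}
Appendix A contains the proof.

\subsection{The proposed protocol}
A \emph{schedule} consists of a vector $\pi$ and flows $\varphi_{i,r}$, $0\le r<N$, such that $\varphi_{i,r}$ is supported on $\{e:\tau_i(e)\le r\}$ and $\sum_r\partial\varphi_{i,r}=\delta_i-\pi$. Put $\varphi_{i,r}=0$ for $r\ge N$, and define
\[
p_{i,r}=\delta_i-\sum_{l<r}\partial\varphi_{i,l}\in\mathcal P_i(r).
\]
Then $p_{i,r}=\pi$ for $r\ge N$, so $\pi$ sums to one and is supported on the roots.

Conversely, any vectors $p_{i,r}\in\mathcal P_i(r)$ with $p_{i,r}=\pi$ for $r\ge N$ arise from a schedule. Indeed, the edges with $\tau_i(e)\le r$ contain a tree spanning $\Ball_i(r+1)$. The vector $p_{i,r}-p_{i,r+1}$ is supported on this ball and sums to zero, so it is the boundary of a flow on that tree.

Algorithm \ref{alg} turns a schedule into a protocol. Each agent removes the effect of recent inputs from the delayed measurements, propagates them to the present, and combines them along its flows.

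\begin{algorithm}[h]
\caption{Dynamic Consensus by Flow-Weighted Prediction}\label{alg}
\begin{algorithmic}[1]
\Require A schedule $(\pi,\varphi)$, a root $o$, and a gain $K$ with $A-BK$ Schur stable.
\State \textbf{Root:} With a lag of $N$ steps, update $m(l+1)=Am(l)+B\langle\pi,u(l)\rangle$, where $m(0)=0$.
\State \textbf{All agents:} Relay the values of $y_e$, $u_j$ and $m$ along fixed shortest paths, and discard values older than $2N$ steps.
\State \textbf{Agent $i$ at time $k$:} With $k_0=k-2N$ and $\chi_j(l)=\sum_{t=k_0}^{l-1}A^{l-1-t}Bu_j(t)$, compute
\[
\xi_i(k)=A^{2N}m(k_0)+\chi_i(k)+\sum_{r=0}^{N-1}\sum_e\varphi_{i,r}(e)A^r\left[y_e(k-r)-\chi_{e^+}(k-r)+\chi_{e^-}(k-r)\right].
\]
\State \textbf{Agent $i$ at time $k$:} Apply $u_i(k)=-K\xi_i(k)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:protocol}
Algorithm \ref{alg} is an admissible, finite-dimensional, linear time-invariant protocol. Let $z=\langle\pi,x\rangle-m$, $\varepsilon_i=x_i-z$ and $\eta_i=\varepsilon_i-\xi_i$. Then
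\begin{align}
\varepsilon_i(k+1)&=(A-BK)\varepsilon_i(k)+BK\eta_i(k)+\langle\delta_i-\pi,w(k+1)\rangle,\label{eq:eps}\\
\eta_i(k)&=\sum_{r=0}^{N-1}A^r\big(\langle p_{i,r+1}-\pi,w(k-r)\rangle-\sigma\langle\varphi_{i,r},v(k-r)\rangle\big).\label{eq:eta}
\end{align}
The protocol is internally stable in the following sense. Without noise, and from arbitrary initial states and memory contents, all differences $x_i-x_j$ and all stored values converge to zero exponentially.
\end{lemma}
Appendix B contains the proof.

\subsection{Matching bounds on the optimal cost}
\begin{theorem}\label{thm:main}
Let $1<s<\rho^2<S$. There are constants $c,C>0$, depending only on $A,B,Q,R,\sigma,s,S$, such that every graph with a spanning tree satisfies
\begin{align*}
c\,\Vol_\G(s)&\le J^*(\G)\le C\,\Vol_\G(S)&&\text{if }\sigma=0,\\
c\,\Res_\G(s)&\le J^*(\G)\le C\Delta\,\Res_\G(S)&&\text{if }\sigma>0 .
\end{align*}
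The upper bounds are met by Algorithm \ref{alg} with $K=K^*$ and a suitable schedule.
\end{theorem}

\textit{Proof:} The two lower bounds are derived first.

\emph{(i) Consensus weights and the volume bound.} Take a protocol with $J<\infty$ and apply Lemma \ref{lem:linear}. Let $\psi\in\mathbb C^{n_x}$ be a unit vector with $\psi^*A=a\psi^*$ and $|a|=\rho$. Define $q_{i,r}\in\mathbb C^N$ by
\[
(q_{i,r})_j=a^{-r}\psi^*X_{ij}(r)\psi=(\delta_i)_j+\sum_{l<r}a^{-l-1}\psi^*BU_{ij}(l)\psi ,
\]
where the second equality follows from \eqref{eq:L1}. By \eqref{eq:L2}, $\operatorname{Re}q_{i,r}\in\mathcal P_i(r)$. Since $U_{ij}$ is square summable and $\rho>1$, $q_{i,r}$ converges as $r\to\infty$. By \eqref{eq:L3}, the differences $X_{ij}(r)-X_{i'j}(r)$ are bounded in $r$. Hence the limit $q_\infty$ does not depend on $i$. Set $\pi=\operatorname{Re}q_\infty$, so that $\mathbf 1^T\pi=1$. The Cauchy--Schwarz inequality gives
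\[
\|\operatorname{Re}q_{i,r}-\pi\|^2\le\frac{\|B\|^2\rho^{-2r}}{\rho^2-1}\sum_{j,l}\|U_{ij}(l)\|_F^2 .
\]
Multiplying by $s^r$, summing over $r$ and $i$, and using \eqref{eq:L3} yields $\Vol_\G(s)\le CJ$.

\emph{(ii) Extraction of flows.} Let $\sigma>0$. The series $\hat U_{ij}(\zeta)=\sum_rU_{ij}(r)\zeta^r$ and $\hat G_{ie}(\zeta)=\sum_rG_{ie}(r)\zeta^r$ are analytic for $|\zeta|<1$. By \eqref{eq:L4} and step (i),
\begin{equation}\label{eq:interp}
\hat U_{ij}(\zeta)(I-\zeta A)=\sum_e\partial_{je}\hat G_{ie}(\zeta),\qquad (q_\infty-\delta_i)_j=a^{-1}\psi^*B\hat U_{ij}(1/a)\psi .
\end{equation}
The matrix $I-\zeta A$ is singular at $\zeta=1/a$, so the value $\hat U_{ij}(1/a)$ is recovered from a surrounding circle. Since $|1/a|<s^{-1/2}<1$, there is a circle $\Gamma$ centered at $1/a$ and contained in $\{|\zeta|\le s^{-1/2}\}$ on which $I-\zeta A$ is invertible. It depends only on $A$ and $s$. Define
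\[
f_i(e)=-\operatorname{Re}\ \frac1{|\Gamma|}\int_\Gamma a^{-1}\psi^*B\hat G_{ie}(\zeta)(I-\zeta A)^{-1}\psi\,|d\zeta| ,
\]
where $|\Gamma|$ is the length of the circle. The mean value property of $\hat U_{ij}$ and \eqref{eq:interp} show that $\partial f_i=\delta_i-\pi$. Since $G_{ie}(r)=0$ for $r<\tau_i(e)$, the flow $f_i$ vanishes on edges with infinite delay. On the other edges,
\[
\|\hat G_{ie}(\zeta)\|^2\le\frac{s^{-\tau_i(e)}}{1-1/s}\sum_r\|G_{ie}(r)\|_F^2\qquad(\zeta\in\Gamma).
\]
Consequently, $s^{\tau_i(e)}f_i(e)^2\le C\sum_r\|G_{ie}(r)\|_R^2$. Summing and using \eqref{eq:L4} yields $\Res_\G(s)\le CJ/\sigma^2$.

\emph{(iii) Upper bounds.} Run Algorithm \ref{alg} with $K=K^*$ and any schedule. Since $\|A^r\|_F^2\le CS^r$, \eqref{eq:eta} gives
\[
\mathbb E\|\eta_i(k)\|^2\le C\sum_rS^r\left(\|p_{i,r+1}-\pi\|^2+\sigma^2\|\varphi_{i,r}\|^2\right).
\]
The powers of $A-BK^*$ are summable. Minkowski's inequality in \eqref{eq:eps} therefore bounds $\mathbb E\|\varepsilon_i(k)\|^2$ by $C(\|\delta_i-\pi\|^2+\sup_l\mathbb E\|\eta_i(l)\|^2)$. The same bound holds for $u_i=-K^*(\varepsilon_i-\eta_i)$. Moreover, $\sum_i\|x_i-\bar x\|_Q^2\le\sum_i\|\varepsilon_i\|_Q^2$, because the mean minimizes the sum of squared distances. Thus
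\begin{equation}\label{eq:upper}
J\le\frac CN\sum_i\sum_{r\ge0}S^r\left(\|p_{i,r}-\pi\|^2+\sigma^2\|\varphi_{i,r}\|^2\right).
\end{equation}
For $\sigma=0$, choose $\pi$ and $p_{i,r}$ to attain $\Vol_\G(S)$. For $\sigma>0$, choose $\pi$ and $f_i$ to attain $\Res_\G(S)$, and let $\varphi_{i,r}$ be the restriction of $f_i$ to $\{\tau_i=r\}$. Then $p_{i,r}-\pi$ is the boundary of the restriction of $f_i$ to $\{\tau_i\ge r\}$, so
\begin{equation}\label{eq:compare}
\sum_rS^r\|p_{i,r}-\pi\|^2\le2\Delta\sum_ef_i(e)^2\sum_{r\le\tau_i(e)}S^r\le\frac{2\Delta S}{S-1}\sum_eS^{\tau_i(e)}f_i(e)^2 .
\end{equation}
Substitution into \eqref{eq:upper} gives the claim. \hfill$\blacksquare$

For a sequence of graphs, let $s_{\Vol}$ be the supremum of all $s>1$ for which $\Vol_\G(s)$ is bounded along the sequence, with $s_{\Vol}=1$ if there is none. Define $s_{\Res}$ in the same way. Both indices are nondecreasing in $s$, so Theorem \ref{thm:main} and \eqref{eq:compare} give the following threshold.

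\begin{corollary}\label{cor}
Consider a sequence of graphs with bounded degrees and $N\to\infty$, and let $\rho>1$. Put $s_c=s_{\Vol}$ if $\sigma=0$ and $s_c=s_{\Res}$ if $\sigma>0$. The sequence is scalable if $\rho^2<s_c$, and it is not scalable if $\rho^2>s_c$. Moreover, $s_{\Res}\le s_{\Vol}$.
\end{corollary}

The agents enter this threshold only through $\rho$. The number of inputs and the remaining unstable poles, which are decisive for static gains, affect only the constants.

\subsection{Exact cost, degree and diameter}
Let $b(r)=\max_j|\{i:\dist(j,i)\le r\}|$ be the largest number of agents that one node can reach in $r$ steps. The graph is called \emph{ball-regular} if $|\Ball_i(r)|=b(r)$ for all $i$ and $r$. By double counting, every node then reaches exactly $b(r)$ agents in $r$ steps. Vertex-transitive graphs and distance-regular graphs are ball-regular. On a ball-regular graph, a \emph{ball schedule} is one in which $\pi=\mathbf 1/N$ and $p_{i,r}$ is uniform on $\Ball_i(r)$.

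\begin{theorem}\label{thm:exact}
For every graph with a spanning tree, every $\sigma\ge0$ and every value of $\rho$,
\begin{equation}\label{eq:exact}
J^*(\G)\ge\Big(1-\frac1N\Big)\Tr P+\sum_{r\ge0}\Big(\frac1{b(r+1)}-\frac1N\Big)\|K^*A^r\|_H^2 .
\end{equation}
If $\sigma=0$ and the graph is ball-regular, equality holds, and Algorithm \ref{alg} with a ball schedule and $K=K^*$ is optimal among all admissible protocols.
\end{theorem}

\textit{Proof:} Apply Lemma \ref{lem:linear} to a protocol with finite cost. Subtracting the mean over $i$ from $X_{ij}$ and $U_{ij}$ preserves the recursion in \eqref{eq:L1} and does not increase the left side of \eqref{eq:L3}. The centered states tend to zero by \eqref{eq:L3}. Put $M_{ij}(r)=U_{ij}(r)+K^*X_{ij}(r)$ and $M_j(r)=\sum_iM_{ij}(r)$. Summing \eqref{eq:square} along the centered trajectories gives
\[
J\ge\Big(1-\frac1N\Big)\Tr P+\frac1N\sum_{r,j}\Big(\sum_i\|M_{ij}(r)\|_H^2-\frac1N\|M_j(r)\|_H^2\Big).
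\]
By \eqref{eq:L1} and \eqref{eq:L2}, $M_{ij}(r)=0$ unless $\dist(j,i)\le r+1$. For fixed $j$, at most $b(r+1)$ of these matrices are nonzero. The expression in the last parentheses is therefore at least $(1/b(r+1)-1/N)\|M_j(r)\|_H^2$. The same equations give $\sum_jM_{ij}(r)=K^*A^r$. Hence $\sum_jM_j(r)=NK^*A^r$ and $\sum_j\|M_j(r)\|_H^2\ge N\|K^*A^r\|_H^2$. This proves \eqref{eq:exact}.

For the stated protocol, $u_i+K^*\varepsilon_i=K^*\eta_i$ and $\|\delta_i-\pi\|^2=1-1/N$. Since $w(k+1)$ is independent of the past, \eqref{eq:square} and \eqref{eq:eps} give
\[
\mathbb E\left[\|\varepsilon_i(k)\|_Q^2+\|u_i(k)\|_R^2\right]=\mathbb E\|\varepsilon_i(k)\|_P^2-\mathbb E\|\varepsilon_i(k+1)\|_P^2+\Big(1-\frac1N\Big)\Tr P+\mathbb E\|K^*\eta_i(k)\|_H^2 .
\]
The first two terms on the right telescope and are bounded. For $k\ge N$, the last term equals the series in \eqref{eq:exact}, by \eqref{eq:eta} and \eqref{eq:uniform}. Averaging over $k$ and $i$ shows that $J$ is at most the right side of \eqref{eq:exact}. \hfill$\blacksquare$

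The first term in \eqref{eq:exact} is the centralized optimum, and the series is the cost of delayed information. If $\rho\ge1$, an eigenvector of $A$ for an eigenvalue of modulus $\rho$ cannot lie in the kernel of $K^*$, since $A-BK^*$ is stable. Therefore,
\begin{equation}\label{eq:growth}
\|K^*A^r\|_H^2\ge c\rho^{2r}\qquad(r\ge0).
\end{equation}

The best threshold permitted by a degree constraint can be reached without relaying. To this end, the observer-type coupling of \cite{scardovi} is combined with second-order diffusion \cite{muthu}. For an undirected graph with nonzero Laplacian eigenvalues in $[\lambda_-,\lambda_+]$, where $\lambda_->0$, set
\[
\theta=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\qquad \alpha=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2},\qquad\beta=\theta^2 ,
\]
and consider the following protocol, started from zero:
\begin{equation}\label{eq:momentum}
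\begin{aligned}
g_i(k)&=\beta Ag_i(k-1)+\alpha A\sum_{e^+=i}\big(y_e(k)-\xi_i(k)+\xi_{e^-}(k)\big),\\
\xi_i(k+1)&=(A-BK^*)\xi_i(k)+g_i(k),\qquad u_i(k)=-K^*\xi_i(k).
\end{aligned}
\end{equation}
Each agent has $2n_x$ internal states and transmits only $\xi_i(k+1)$, which it knows at time $k$. The protocol is thus admissible.

\begin{theorem}\label{thm:degree}
Let $d\ge3$ and $\sigma\ge0$. A scalable sequence of connected undirected graphs in which each node has at most $d$ neighbors exists if and only if
\[
\rho^2<d-1 .
\]
In that case, the protocol \eqref{eq:momentum}, with parameters independent of $N$, has cost at most $C$ on a uniformly random $d$-regular graph with probability tending to one as $N\to\infty$.
\end{theorem}

\textit{Proof:} With at most $d$ neighbors per node, $b(r)\le3(d-1)^r$. All terms in \eqref{eq:exact} are nonnegative, so \eqref{eq:growth} and Fatou's lemma give
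\[
\liminf_{N\to\infty}J^*\ge c\sum_{r\ge0}\rho^{2r}(d-1)^{-r-1}.
\]
This series diverges if $\rho^2\ge d-1$.

For the converse, it is first shown that \eqref{eq:momentum} has cost bounded independently of $N$ whenever $\theta\rho<1$. The variable $q_i=x_i-\xi_i$ obeys $q_i(k+1)=Aq_i(k)-g_i(k)+w_i(k+1)$. The sensor noises collected by different agents are independent, with covariance at most $\sigma^2\lambda_+I$, since $\mathcal L_{ii}\le\lambda_+$. Raising these covariances to $\sigma^2\lambda_+I$ cannot lower the cost. An orthogonal diagonalization of $\mathcal L$ then decouples the modes. In the mode with eigenvalue $\lambda$, the pair $(q(k),g(k-1))$ has the transition matrix
\[
\begin{bmatrix}1-\alpha\lambda&-\beta\\ \alpha\lambda&\beta\end{bmatrix}\otimes A .
\]
For $\lambda\in[\lambda_-,\lambda_+]$, $(1-\theta)^2\le\alpha\lambda\le(1+\theta)^2$. The first factor then has determinant $\theta^2$ and trace in $[-2\theta,2\theta]$, so both of its eigenvalues have modulus $\theta$. The mode is stable, and $\xi$ is a stable filter of $g$. The stationary modal cost is continuous in $\lambda$, hence bounded on $[\lambda_-,\lambda_+]$. For $\lambda=0$, only the input is penalized, and $g$ evolves with the stable matrix $\beta A$. The average of the $N$ modal costs is therefore bounded.

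By Friedman's theorem \cite{friedman,bordenave}, for fixed $d\ge3$ and $\epsilon>0$, all adjacency eigenvalues of a uniformly random $d$-regular graph, except the largest, have modulus at most $2\sqrt{d-1}+\epsilon$ with probability tending to one. Take $\lambda_\pm=d\pm(2\sqrt{d-1}+\epsilon)$. As $\epsilon\to0$, $\theta\to1/\sqrt{d-1}$. Thus $\theta\rho<1$ for small $\epsilon$ if $\rho^2<d-1$. \hfill$\blacksquare$

Random regular graphs have a uniform spectral gap, and a shared static gain cannot do without one when $\rho>1$. Indeed, a finite cost on an undirected graph forces $A-\lambda_2BK$ to be stable, so $\lambda_2\|K\|\ge c$ by continuity of the spectral radius. The response of $u(k)$ to $w(k)$ alone then gives
\begin{equation}\label{eq:static}
J\ge\lambda_{\min}(R)\|K\|_F^2\|\mathcal L\|_F^2/N\ge c/\lambda_2^2 .
\end{equation}
The next theorem shows that this requirement belongs to the policy class and not to the network.

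\begin{theorem}\label{thm:diam}
Consider a sequence of connected undirected vertex-transitive graphs with bounded degrees, diameters $D$ and $N\to\infty$. Let $h=\liminf(\log N)/D$, $\rho>1$ and $\sigma\ge0$. The sequence is scalable if $\log\rho<h/4$, and it is not scalable if $\log\rho>h$. In particular, it is scalable for some agents with $\rho>1$ if and only if $D=O(\log N)$.
\end{theorem}

\textit{Proof:} Bounded degrees imply $D\to\infty$. For $r=\lceil D/2\rceil-2$, the balls of radius $r+1$ around two nodes at distance $D$ are disjoint. Hence $b(r+1)\le N/2$, and \eqref{eq:exact} and \eqref{eq:growth} give $J^*\ge c\rho^{D}/N$ for $D\ge3$. This is unbounded if $\log\rho>h$.

Now let $\log\rho<h/4$, and choose $\rho^2<S<\mu$ with $\log(S\mu)<h$. For each node $i$, a flow with boundary $\delta_i-\mathbf 1/N$ is constructed in two parts. The first part follows the use of geodesic trees in \cite{lyons95}. Put
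\[
Z=\sum_j\mu^{-\dist(j,i)},\qquad \nu_j=\mu^{-\dist(j,i)}/Z .
\]
By transitivity, $Z$ does not depend on $i$. Let $f'$ carry the mass $\nu_j$ from each $j$ to $i$ along a shortest-path tree, so that $\partial f'=\delta_i-\nu$. A tree edge $e$ with $\tau_i(e)=r$ is used only by nodes $j$ with $\dist(j,i)=\dist(j,e^-)+r+1$. Therefore,
\[
0\le f'(e)\le\mu^{-r-1}Z^{-1}\sum_j\mu^{-\dist(j,e^-)}=\mu^{-r-1}.
\]
The edges with delay $r$ carry a total mass of at most one. It follows that $\sum_eS^{\tau_i(e)}f'(e)^2\le\sum_rS^r\mu^{-r-1}=1/(\mu-S)$.

The second part uses the standard estimate $\lambda_2\ge1/D^2$ (cf.\ \cite{diaconis}), whose proof is recalled. Choose two nodes independently and uniformly, and then a uniformly random shortest path between them. By transitivity, each node, and hence each link, lies on this path with probability at most $(D+1)/N$. For $\phi\perp\mathbf 1$, the Cauchy--Schwarz inequality along the path gives $2\|\phi\|^2/N\le D(D+1)\phi^T\mathcal L\phi/N$, which proves the estimate.

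Solve $\mathcal L\phi=\nu-\mathbf 1/N$ and set $f''(e)=(\phi_{e^+}-\phi_{e^-})/2$. Then $\partial f''=\nu-\mathbf 1/N$, and
\[
\|f''\|^2=\tfrac12\phi^T\mathcal L\phi\le\frac{\|\nu\|^2}{2\lambda_2}\le\frac{D^2}{2Z}\le\frac{D^2\mu^D}{2N}.
\]
All delays are at most $D$, so the flows $f'+f''$ give
\[
\Res_\G(S)\le\frac2{\mu-S}+\frac{D^2(S\mu)^D}N .
\]
This is bounded along the sequence. Thus $\rho^2<S\le s_{\Res}\le s_{\Vol}$, and Corollary \ref{cor} applies. \hfill$\blacksquare$

\section{Learning the Feedback Gain}
The gain $K^*$ used in all the preceding protocols solves a single-agent problem that is the same for every agent and every graph. It can therefore be learned by homogeneous federated policy gradient \cite{ren}, initialized by discount annealing \cite{perdomo}. The heterogeneity created in \cite{source} by assigning different eigenvalues to the clients does not arise. The execution of the protocols, however, requires evaluating $(x,u)\mapsto Ax+Bu$, by a model or an exact simulator.

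On ball-regular graphs, gradient dominance also holds for the network cost itself, relative to the optimum over all protocols.

\begin{theorem}\label{thm:pg}
Let $\sigma=0$ and let $\G$ be ball-regular. Let $J(K)$ be the cost of Algorithm \ref{alg} with a ball schedule. For every $K$ with $A-BK$ Schur stable,
\[
J(K)-J^*(\G)\le\frac{4J^*(\G)}{\lambda_{\min}(Q)\lambda_{\min}(R)}\,\|\nabla J(K)\|_F^2 .
\]
\end{theorem}

\textit{Proof:} Since $\xi_i=\varepsilon_i-\eta_i$, equations \eqref{eq:eps} and \eqref{eq:eta} give
\[
\xi_i(k)=(A-BK)\xi_i(k-1)+\omega_i(k),\qquad \omega_i(k)=\sum_rA^r\langle p_{i,r}-p_{i,r+1},w(k-r)\rangle .
\]
Ball-regularity implies $\frac1N\sum_ip_{i,r}=\mathbf 1/N$. Hence $\omega_i$, $\xi_i$ and $\eta_i$ sum to zero over $i$, and $\varepsilon_i=x_i-\bar x$.

The balls are nested, so $p_{i,r}^Tp_{i,l}=1/b(\max\{r,l\})$. Thus the increments $p_{i,r}-p_{i,r+1}$ are mutually orthogonal, and each is orthogonal to $p_{i,l}-\pi$ for $l>r$. Consequently, $\eta_i(k)$ is uncorrelated with $\xi_i(k)$, and $\omega_i$ is white. For $k\ge N$, its covariance is
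\[
\Sigma=\sum_r\Big(\frac1{b(r)}-\frac1{b(r+1)}\Big)A^r(A^r)^T\succeq\tfrac12I .
\]
With $P_K=Q+K^TRK+(A-BK)^TP_K(A-BK)$, it follows that
\[
J(K)=\Tr(P_K\Sigma)+\sum_r\Big(\frac1{b(r+1)}-\frac1N\Big)\|A^r\|_Q^2 .
\]
The second term does not depend on $K$, and the first is a single-agent LQR cost. For the latter, the gradient dominance inequality of \cite{fazel} states that the gap to the value at $K^*$ is at most
\[
\frac{\|X^*\|}{\lambda_{\min}(\Sigma)^2\lambda_{\min}(R)}\|\nabla J(K)\|_F^2,\qquad X^*=\Sigma+(A-BK^*)X^*(A-BK^*)^T .
\]
Finally, $\lambda_{\min}(Q)\|X^*\|\le\Tr(P\Sigma)\le J(K^*)$, and $J(K^*)=J^*(\G)$ by Theorem \ref{thm:exact}. \hfill$\blacksquare$

\section{Analytical Examples}
\textbf{Example 1: Equal spectra and different thresholds.} Consider the complete tree of depth $n$ with four children per internal node, directed away from the root. This is the hierarchical topology of \cite{source}, here with identical agents. All nonzero Laplacian eigenvalues equal one. The only feasible $\pi$ is concentrated at the root, which lies outside $\Ball_i(n-1)$ for every leaf $i$. More than $3/4$ of the nodes are leaves, so $\Vol_\G(s)\ge\frac34s^{n-1}$. Although its spectral spread is zero, this family is not scalable for any $\rho>1$.

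Next, consider the de Bruijn graph on binary words of length $n$, with edges given by the shift and with its two loops removed. Here $\mathcal L=2(I-W)$, where $W$ is doubly stochastic. For $r\le n$, each row of $W^r$ has $2^r$ entries equal to $2^{-r}$. In particular, $W^n=\mathbf 1\mathbf 1^T/N$, so the spread is again zero. Since $b(r)<2^{r+1}$, \eqref{eq:exact} and \eqref{eq:growth} exclude scalability for $\rho^2\ge2$.

For $\rho^2<2$, apply \eqref{eq:momentum} with $\alpha=1/2$ and $\beta=0$. Then $q=x-\xi$ has the transition matrix $W\otimes A$ and is driven by white noise of bounded covariance. Because $\|W^r-\mathbf 1\mathbf 1^T/N\|_F^2\le2^{-r}N$, the disagreement of $q$ has variance per agent at most $C\sum_r2^{-r}\|A^r\|_F^2<\infty$. As $\mathcal L\mathbf 1=0$ and $\|\mathcal L\|\le4$, the variances per agent of $g$ and $\xi$ are bounded as well. This family is therefore scalable exactly when $\rho^2<2$, for every $\sigma\ge0$.

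\medskip
\textbf{Example 2: Loss of scalability under arbitrarily small sensor noise.} Let the tree of Example 1 be undirected. Every ball of radius $r\le2n$ has at least $4^{\lfloor r/2\rfloor}$ nodes. By \eqref{eq:uniform}, $\Vol_\G(s)$ is bounded for $s<2$.

For $r=n-1$, the ball of a leaf stays within one of the four branches of the root. It has at most $\frac43\sum_{t=0}^r4^{\min\{t,r-t\}}\le2^{r+2}$ nodes. If $i,j$ are leaves in different branches, $p\in\mathcal P_i(r)$ and $p'\in\mathcal P_j(r)$, then
\[
\|p-\pi\|^2+\|p'-\pi\|^2\ge\tfrac12\|p-p'\|^2\ge2^{-r-2}.
\]
Each branch has more than $3N/16$ leaves. Pairing the leaves of two branches gives $\Vol_\G(s)\ge\frac3{64}(s/2)^{n-1}$. Hence $s_{\Vol}=2$.

Now let $t$ be the total weight of $\pi$ on one branch. The net flow across the link joining this branch to the root has magnitude $|1-t|$ for the leaves inside the branch and $|t|$ for the other leaves. One of these numbers is at least $1/2$, and both edges of the link have delay at least $n-1$ from every leaf. Thus $\Res_\G(s)\ge\frac3{128}s^{n-1}$ and $s_{\Res}=1$. The family tolerates every $1<\rho<\sqrt2$ with exact sensors, and no $\rho>1$ once $\sigma>0$.

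\medskip
\textbf{Example 3: Networks with a vanishing spectral gap.} The cube-connected cycles of order $n$ form a vertex-transitive graph with three neighbors per node, $N=n2^n$ and $D\le5n/2$. A cosine of the position on the cycle is a Laplacian eigenvector, which shows that $\lambda_2=O(n^{-2})$. By \eqref{eq:static}, every shared static gain has cost at least $cn^4$ when $\rho>1$. By Theorem \ref{thm:diam}, the optimal cost is nevertheless bounded for $1<\rho<2^{1/10}$, with or without sensor noise.

Theorem \ref{thm:exact} also settles the case of integrator chains on tori with exact sensors. Let $A$ be a Jordan block of size $p$ with eigenvalue one. Its eigenvector is not in the kernel of $K^*$, so $\|K^*A^r\|_H^2$ has order $(r+1)^{2p-2}$. On the $\ell$-dimensional torus with side $n$, $b(r)$ has order $\min\{r+1,n\}^\ell$. By \eqref{eq:exact}, the tori are scalable exactly when $\sum_{r\ge1}r^{2p-2-\ell}$ converges, that is, when $\ell\ge2p$. For comparison, static relative feedback in the continuous-time setting of \cite{bamieh} needs $\ell\ge3$ for $p=1$ and $\ell\ge5$ for $p=2$.

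\section{Conclusion}
The quadratic consensus cost of identical unstable agents with Gaussian disturbances was minimized over all protocols based on relative measurements and one-hop communication. For bounded-degree families, the critical spectral radius is determined by ball volumes when the sensors are exact, and by exponentially weighted resistances when they are noisy. A small Laplacian spread is neither necessary nor sufficient for a bounded cost. Protocols of fixed order were shown to reach the threshold on random regular graphs and de Bruijn graphs. Whether they do so on every bounded-degree family is not settled here.

\section*{Appendix A: Proof of Lemma \ref{lem:linear}}
\textit{Proof:} Define the input-free measurements
\[
y^0_e(k)=\sum_{l=0}^kA^{k-l}\big(w_{e^+}(l)-w_{e^-}(l)\big)+\sigma v_e(k),
\]
and let $\mathcal H_i(k)$ be the linear span of the entries of $y_e^0(l)$ with $l\le k-\tau_i(e)$. By the triangle inequality, $\mathcal H_j(t)\subseteq\mathcal H_i(k)$ whenever $t\le k-\dist(j,i)$.

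It is first shown, by induction on $k$, that $u_i(k)$ is a function of $\mathcal H_i(k)$ and the seed. Let $l\le k-\tau_i(e)$. The difference $y_e(l)-y_e^0(l)$ is linear in the inputs $u_j(t)$ with $j\in\{e^+,e^-\}$ and $t\le l-1$. For these, $t<k$ and $t\le k-\tau_i(e)-1\le k-\dist(j,i)$. By the induction hypothesis, they are functions of $\mathcal H_i(k)$ and the seed. The same then holds for $y_e(l)$, and hence for $u_i(k)$.

Since $J<\infty$ and $R\succ0$, all inputs and states are square integrable. Let $\mathcal H$ be the closed linear span of all entries of $w$ and $v$. The orthogonal complement of $\mathcal H_i(k)$ in $\mathcal H$ consists of centered Gaussian variables independent of $\mathcal H_i(k)$ and the seed. It is therefore orthogonal to $u_i(k)$. Thus the entrywise projection of $u_i(k)$ onto $\mathcal H$ has the form
\[
\sum_e\sum_{r=0}^kG_{ie}(k,r)\,y^0_e(k-r),\qquad G_{ie}(k,r)=0\ \text{ for }r<\tau_i(e).
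\]
For $r\le k$, define $U_{ij}(k,r)=\mathbb E[u_i(k)w_j(k-r)^T]$ and $X_{ij}(k,r)=\mathbb E[x_i(k)w_j(k-r)^T]$. Expanding the projection gives
\begin{equation}\label{eq:tv}
U_{ij}(k,r)=\sum_{l=0}^r\sum_e\partial_{je}G_{ie}(k,l)A^{r-l},\qquad \mathbb E[u_i(k)v_e(k-r)^T]=\sigma G_{ie}(k,r).
\end{equation}
Every edge with $\tau_i(e)\le r$ has both ends in $\Ball_i(r+1)$, and the columns of $\partial$ sum to zero. Hence $U_{ij}(k,r)$ satisfies \eqref{eq:L2}. From \eqref{eq:plant},
\begin{equation}\label{eq:tvx}
X_{ij}(k,0)=(\delta_i)_jI,\qquad X_{ij}(k+1,r+1)=AX_{ij}(k,r)+BU_{ij}(k,r).
\end{equation}
Let $J_k$ be the expected cost per agent at time $k$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\frac1N\sum_{r\le k}\Big[\sum_{i,j}\big(\|X_{ij}(k,r)-\bar X_j(k,r)\|_Q^2+\|U_{ij}(k,r)\|_R^2\big)+\sigma^2\sum_{i,e}\|G_{ie}(k,r)\|_R^2\Big]\le J_k .
\end{equation}

It remains to remove the dependence on $k$. For each array $F\in\{X_{ij},U_{ij},G_{ie}\}$, put $F^{[T]}(r)=\frac1T\sum_{k=r}^{T-1}F(k,r)$. By convexity, the averaged arrays satisfy \eqref{eq:bessel} with the sum taken over all $r$ and with right side $\frac1T\sum_{k<T}J_k$, which is bounded in $T$. A diagonal argument gives a subsequence of $T$ along which every $U_{ij}^{[T]}(r)$ converges, and also every $G_{ie}^{[T]}(r)$ if $\sigma>0$.

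Bounded averages imply $J_k=O(k)$. For fixed $r$, it follows that $U_{ij}(k,r)=O(\sqrt k)$ and, by \eqref{eq:tvx}, that $X_{ij}(k,r)=O(\sqrt k)$. Averaging \eqref{eq:tvx} therefore gives
\[
X_{ij}^{[T]}(r+1)=AX_{ij}^{[T]}(r)+BU_{ij}^{[T]}(r)+O(T^{-1/2}).
\]
Thus every $X_{ij}^{[T]}(r)$ converges along the subsequence, and the limits satisfy \eqref{eq:L1} and \eqref{eq:L2}. The first identity in \eqref{eq:tv} holds for the averages up to the finitely many terms with $k<r$, which contribute $O(1/T)$. It passes to the limit when $\sigma>0$. Fatou's lemma gives the inequalities in \eqref{eq:L3} and \eqref{eq:L4}. \hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:protocol}}
\textit{Proof:} If $\varphi_{i,r}(e)\ne0$, then $\tau_i(e)\le r$, so $y_e(k-r)$ reaches agent $i$ by time $k$. The terms $\chi_{e^\pm}(k-r)$ involve inputs applied no later than $k-r-1$ at distance at most $r+1$, and these arrive in time as well. All finite distances are less than $N$, and $\pi$ is supported on the roots. Hence $m(k_0)$ can be computed at $o$ by time $k_0+N$, and it reaches every agent by time $k$. The protocol is therefore admissible. It consists of the register $m$, finitely many delay lines and constant linear maps.

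The definition of $m$ gives $z(k+1)=Az(k)+\langle\pi,w(k+1)\rangle$. Together with $u_i=-K(\varepsilon_i-\eta_i)$, this proves \eqref{eq:eps}. For $0\le r<N$, equation \eqref{eq:plant} gives
\[
A^r\big(x_j(k-r)-\chi_j(k-r)\big)=A^{2N}x_j(k_0)+\sum_{l=r}^{2N-1}A^lw_j(k-l).
\]
Multiply by $(\partial\varphi_{i,r})_j$ and sum over $j$ and $r$. Since $\sum_{r\le l}\partial\varphi_{i,r}=\delta_i-p_{i,l+1}$ and $\varepsilon_i=\langle\delta_i-\pi,x\rangle+m$, the result is
\[
\xi_i(k)=A^{2N}\varepsilon_i(k_0)+\chi_i(k)+\sum_{l=0}^{2N-1}A^l\langle\delta_i-p_{i,l+1},w(k-l)\rangle+\sigma\sum_{r=0}^{N-1}A^r\langle\varphi_{i,r},v(k-r)\rangle .
\]
On the other hand, the recursions for $x_i$ and $z$ give
\[
\varepsilon_i(k)=A^{2N}\varepsilon_i(k_0)+\chi_i(k)+\sum_{l=0}^{2N-1}A^l\langle\delta_i-\pi,w(k-l)\rangle .
\]
Subtracting the two expressions proves \eqref{eq:eta}.

This calculation uses only the recursions between times $k_0$ and $k$. With arbitrary initial states and memory contents, the delay lines hold the true signals after finitely many steps, and the calculation applies from then on, whatever the value of $m$. Without noise, $\eta_i(k)=0$ for all large $k$, so $\varepsilon_i$ decays exponentially by \eqref{eq:eps}. The same holds for $x_i-x_j=\varepsilon_i-\varepsilon_j$, for $y_e$, for $u_i=-K\varepsilon_i$ and for $m=\langle\pi,\varepsilon\rangle$. \hfill$\blacksquare$

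\end{document}
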